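# Minimax Sample Complexity of 1-bit Compressive Sensing with Generative Priors: Designed and Adaptive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressive sensing with a generative prior, a unit vector in the range of an $L$-Lipschitz map $G:B_2^k(r)\to\mathbb R^n$ must be recovered from the signs of linear measurements. Liu, Gomes, Tiwari and Scarlett placed the number of measurements needed for accuracy $\epsilon$ between $\Omega(k\log(Lr)+\frac k\epsilon)$ and $O(\frac k\epsilon\log\frac{Lr}{\epsilon^2})$. We show that neither expression is the minimax rate in general. For all $n,k\ge2$, $Lr\ge1$, and $\epsilon$ below an absolute constant, the rate is
$$\Theta\Big(\frac1\epsilon\min\big\{D,\;Lr\,D^{1-1/k}\big\}\Big),\qquad D=\min\Big\{n,\;k\log\frac{Lr}\epsilon\Big\},$$
with absolute implied constants. For fixed $k$ and $Lr$ and large $n$, this equals $\Theta(\frac1\epsilon(\log\frac1\epsilon)^{1-1/k})$. The optimal matrices are designed for $G$, and this is necessary: matrices drawn without knowledge of $G$ have minimax rate $\Theta(D/\epsilon)$. We also show that adaptive measurements have rate $\Theta(\min\{n\log\frac1\epsilon,k\log\frac{Lr}\epsilon\})$, even when a constant fraction of the signs is flipped adversarially.

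## I. Introduction

Compressive sensing (CS) uses prior knowledge of a high-dimensional signal to recover it from few linear measurements. In *1-bit* CS [1], only the sign of each measurement is kept. The rows of the measurement matrix then define hyperplanes, and recovery is possible when these cut the signal set into cells of small diameter.

The classical form of prior knowledge is sparsity. Bora *et al.* [2] replaced it by membership in the range of a generative model, and Liu, Gomes, Tiwari and Scarlett [3] studied this assumption in the 1-bit setting. For an $L$-Lipschitz model on a $k$-dimensional ball of radius $r$, they proved that $O(\frac k\epsilon\log\frac{Lr}{\epsilon^2})$ Gaussian measurements give uniform accuracy $\epsilon$. They also constructed a model for which every matrix needs $\Omega(k\log(Lr)+\frac k\epsilon)$ rows.

These results leave open whether a better choice of measurements can improve on the Gaussian bound. In this paper, we improve both bounds until they meet. We also determine the optimal rate when the measurements must be chosen without seeing the model, and when they may depend on earlier outcomes.

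### A. Related Work

**Sparsity-based 1-bit compressive sensing:** Gaussian upper bounds and algorithm-independent lower bounds for sparse signals appear in [4], [5]. Designed matrices can do better for certain classes of sparse signals [6], using support information that has no evident analogue for generative models. Gaussian tessellations of general sets are studied in [7], [8].

Chen, Mazumdar and Yuan [9] recently proved near-optimal lower bounds for approximately sparse signals under sub-Gaussian matrices. They lift a small ball to the sphere and use the fact that few random hyperplanes pass near its center. We use the same lifting and a related local obstruction. A designed matrix can aim its hyperplanes at any given center, however, so our lower bound needs a further construction.

**Compressive sensing with generative models:** Lower bounds for linear measurements were obtained in [10], [11] by placing a hard set in the range of a Lipschitz map. Work on the 1-bit problem includes dithered measurements [12], uniform guarantees for the generalized Lasso from $\tilde O(k/\epsilon^2)$ measurements [13], and posterior sampling from noisy measurements [14]. To our knowledge, the bounds of [3] remain the best published ones for noiseless uniform recovery over Lipschitz models. Our results compare with them as follows:

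- We retain the Hamming separation guarantee of [3, Thm. 1], with a number of rows that is never larger in order and can be smaller by an unbounded factor.
- Our lower bound applies to arbitrary matrices, as does [3, Thm. 2]. It is tight in all parameters, and holds even for recovering one random signal with constant probability.

**Adaptive measurements:** Baraniuk *et al.* [15] use adaptive thresholds to recover $k$-sparse signals from $O(k\log\frac nk\log\frac1\epsilon)$ bits. Unstructured halfspaces are learned through two-dimensional subproblems in [16]. Our adaptive scheme combines Dasgupta's idea of eliminating *pairs* of distant hypotheses [17] with multiplicative weights [18]. In the resulting bound, the logarithms for the model and the accuracy are added rather than multiplied.

**Other techniques:** Quantizing the phase of a complex Gaussian measurement is an idea of Boufounos [19]. Our hard model is a finite version of a random fractal whose projections all have bounded density, as studied by Peres and Rams [20] and Shmerkin and Suomala [21]. We follow their martingale approach, with a direct proof because we need constants that do not depend on the dimension.

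### B. Contributions

Let $D$ be as in the abstract, and let $D_*=\min\{D,LrD^{1-1/k}\}$.

- In Section II-A, we construct for every Lipschitz model a matrix with $O(D_*/\epsilon)$ rows that gives uniform accuracy $\epsilon$.
- In Section II-B, we prove the matching lower bound $\Omega(D_*/\epsilon)$. For matrices chosen without knowledge of the model, we show that the rate is $\Theta(D/\epsilon)$.
- In Section III, we determine the adaptive rate and give guarantees under adversarial sign flips. Section IV applies the upper bounds to neural networks.

The results are information-theoretic, and we make no claim of computational efficiency.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_2^k(r)$ for the ball of radius $r$ in $\mathbb R^k$, and $\mathcal S^{n-1}$ for the unit sphere. For $u\neq0$, let $\bar u=u/\|u\|$. The angle between nonzero vectors is $\angle(u,v)\in[0,\pi]$, and $t_+=\max\{t,0\}$. The smallest size of a $t$-net of $S$ contained in $S$ is $N(S,t)$.

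For an $m\times n$ matrix $A$, let $\Phi(x)=\operatorname{sign}(Ax)$, with $\operatorname{sign}(0)=1$. We write $\Delta_A(x,s)$ for the number of entries in which $\Phi(x)$ and $\Phi(s)$ differ, and $d_{\rm H}$ for the Hamming distance divided by $m$. The constants $c,C>0$, and those implied by $O,\Omega,\Theta$, are absolute.

## II. Noiseless Measurements

A *model* is an $L$-Lipschitz map $G:B_2^k(r)\to\mathcal S^{n-1}$, and $K$ denotes its range. Throughout the paper, we assume
$$n\ge2,\qquad k\ge2,\qquad\Lambda:=Lr\ge1,\qquad0<\epsilon\le\epsilon_0,$$
where $\epsilon_0$ is a sufficiently small absolute constant. We set
$$\ell=\log\frac\Lambda\epsilon,\qquad D=\min\{n,k\ell\},\qquad D_*=\min\{D,\Lambda D^{1-1/k}\}.$$
The usual volume bound in the latent space gives
$$N(K,t)\le(3\Lambda/t)^k\qquad(0<t\le1).\tag{1}$$
Since $k\ge2$, we also have
$$D^{1/k}\le2\sqrt\ell,\qquad\frac{\Lambda D^{-1/k}}{\epsilon}\ge\frac{e^\ell}{2\sqrt\ell}.\tag{2}$$
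The last quantity exceeds any prescribed constant when $\epsilon_0$ is small enough.

**Definition 1.** A matrix $A$ *$\epsilon$-resolves* $G$ if all $x,s\in K$ with $\Phi(x)=\Phi(s)$ satisfy $\|x-s\|\le\epsilon$. The minimax sample complexity $m^*$ is the least $m$ such that every model is $\epsilon$-resolved by some matrix with $m$ rows.

If $A$ $\epsilon$-resolves $G$, every consistent estimate in $K$ has error at most $\epsilon$. Conversely, if any decoder has uniform error at most $\epsilon$, then $A$ $2\epsilon$-resolves $G$.

### A. Upper Bound

**Theorem 1.** *(a) For every model $G$, there is a matrix with $m=O(D_*/\epsilon)$ rows such that, for all $x,s\in K$,*
$$\|x-s\|>\epsilon\quad\Longrightarrow\quad d_{\rm H}(\Phi(x),\Phi(s))\ge c\|x-s\|.\tag{3}$$
*(b) There is a random matrix with $m=O(D/\epsilon)$ rows, whose law does not depend on $G$, that satisfies (3) for each $G$ with probability $1-e^{-\Omega(D)}$.*

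In particular, these matrices $\epsilon$-resolve $G$.

#### 1) Proof Outline for Theorem 1

We use three auxiliary results, proved in Appendix A. The first is a standard dimension reduction, in the spirit of [2].

**Lemma 1.** *There are an integer $d\in[D,CD]$ and a random $d\times n$ matrix $\Gamma$, chosen independently of $G$, for which the following holds with probability $1-e^{-\Omega(D)}$. The map $\gamma(x)=\overline{\Gamma x}$ is well defined on $K$, and*

1. *$\|\gamma(x)-\gamma(s)\|\ge\|x-s\|/16$ for all $x,s\in K$ with $\|x-s\|>\epsilon$;*
2. *$N(\gamma(K),t)\le(48\Lambda/t)^k$ for all $t\in[\epsilon^2,1]$.*

The second states that most maps in a random family of maps to the plane preserve any given angle, however small, up to a constant factor.

**Lemma 2.** *There are absolute constants $\alpha\in(0,1)$ and $C_0\ge1$ as follows. Call $Z\in\mathbb R^{2\times d}$ faithful for $x,s\in\mathcal S^{d-1}$ if $Zx,Zs\ne0$ and*
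$$\alpha\|x-s\|\le\angle(Zx,Zs)\le\alpha^{-1}\|x-s\|.$$
*Let $Z_1,\dots,Z_M$ be independent standard Gaussian matrices, with $M\ge C_0d$. With probability $1-e^{-\Omega(M)}$, simultaneously for all $x,s\in\mathcal S^{d-1}$, at least $0.9M$ of the $Z_i$ are faithful for $x,s$.*

The third converts these angles into bits.

**Lemma 3.** *Suppose that $Z_1,\dots,Z_M$ satisfy the conclusion of Lemma 2, and let $q\ge1$ be an integer. Let $B$ have the $Mq$ rows $(\cos\frac{\pi l}q,\sin\frac{\pi l}q)Z_i$, for $1\le i\le M$ and $1\le l\le q$. Then, for all nonzero $x,s\in\mathbb R^d$,*
$$\Delta_B(x,s)\ge\frac M2\Big(\frac{\alpha q}\pi\|\bar x-\bar s\|-1\Big)_+.$$

The proof of Theorem 1, given in Appendix B, has the following steps:

1. Lemmas 1–3, with $M=O(D)$ and $q=O(1/\epsilon)$, give part (b).
2. For part (a), we form nested subspaces spanned by $2^{-j}$-nets of the signal set. The component of a signal in the $j$-th orthogonal increment has norm $O(2^{-j})$.
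3. We magnify that component by a factor of order $2^j$ before measuring it, so that a smaller $q$ suffices. The first component is kept as a reference, which lets us recover magnitudes from directions.
4. The bound on the dimension of these subspaces reaches order $D$ at scale $\Lambda D^{-1/k}$. The remaining component therefore costs $O(D\cdot\Lambda D^{-1/k}/\epsilon)$ rows. Because $k\ge2$, the earlier components together cost no more in order.

### B. Lower Bound

**Theorem 2.** *(a) There are a model $G$ and a random signal $x\in K$ with the following property. If $A$ is any deterministic or random $m\times n$ matrix independent of $x$, and an estimate based on $(G,A,\Phi(x))$ satisfies $\mathbb P(\|\hat x-x\|\le\epsilon)\ge\frac23$, then $m=\Omega(D_*/\epsilon)$.*

*(b) If a random $m\times n$ matrix, whose law does not depend on $G$, $\epsilon$-resolves each model $G$ with probability at least $\frac23$, then $m=\Omega(D/\epsilon)$.*

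The proof is in Appendix C. Part (a) has two ingredients, with $d=\Theta(D)$ and $\eta=\Theta(D_*/D)$:

- The signal is a random vertex of a $d$-dimensional cube of diameter $\Theta(\epsilon)$. Recovery requires $\Omega(d)$ bits, even if the center of the cube is revealed. A hyperplane supplies little information unless it passes within $O(\epsilon/\sqrt d)$ of that center.
- The possible centers form a fractal set of diameter $O(\eta)$, arranged so that *every* hyperplane is this close to only an $O(\epsilon/\eta)$ fraction of them. The set has few enough points at each scale for all the cubes to fit in the range of one model.

Together, Theorems 1 and 2 give our main result.

**Corollary 1.** *The minimax sample complexity is*
$$m^*=\Theta\Big(\frac1\epsilon\min\{D,\;Lr\,D^{1-1/k}\}\Big).$$

**Remark 1.** Suppose that $n\ge k\ell$. Since $1\le k^{1/k}\le2$, Corollary 1 reads
$$m^*=\begin{cases}\Theta\big(\frac k\epsilon\log\frac{Lr}\epsilon\big),&(Lr)^k\ge\log\frac{Lr}\epsilon,\\[4pt]\Theta\big(\frac{kLr}\epsilon(\log\frac{Lr}\epsilon)^{1-1/k}\big),&(Lr)^k\le\log\frac{Lr}\epsilon.\end{cases}$$
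In the first regime, the upper bound of [3] is optimal among all matrices, including its factor $\log\frac1\epsilon$. The second regime is reached whenever $\epsilon\to0$ with $k$ and $Lr$ fixed. Designed matrices then gain an unbounded factor over every model-independent distribution.

**Remark 2.** The convention for $\operatorname{sign}(0)$ does not affect the rates. The three-valued sign of $\langle a,x\rangle$ is determined by the two binary measurements with rows $a$ and $-a$.

## III. Adaptive and Noisy Measurements

An *adaptive strategy* chooses each row $a_t$ as a function of $G$ and the previously observed bits $b_1,\dots,b_{t-1}$. Its hyperplanes still pass through the origin. A signal $x$ is *$\tau$-compatible* with a transcript $(a_t,b_t)_{t\le m}$ if $b_t\ne\operatorname{sign}\langle a_t,x\rangle$ for at most $\tau m$ indices $t$.

### A. The Adaptive Sample Complexity

**Theorem 3.** *Let $D_{\rm ad}=\min\{n\log\frac1\epsilon,\,k\ell\}$. There is an absolute constant $\tau_0>0$ such that:*

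*(a) For every model, there is an adaptive strategy with $m=O(D_{\rm ad})$ such that, for every transcript, any two $\tau_0$-compatible signals in $K$ are within distance $\epsilon$.*

*(b) For some model, every adaptive strategy with this property needs $m=\Omega(D_{\rm ad})$, even if $\tau_0$ is replaced by $0$.*

Part (b) is a counting argument, given in Appendix D. For part (a), we spend only a constant number of bits on each map $Z_i$. One of these bits is chosen to bisect a weighted collection of distant pairs.

*Proof of Theorem 3(a).* Fix $\Gamma$ as in Lemma 1, and let $S=\gamma(K)$ and $\delta=\epsilon/16$. It suffices to achieve accuracy $\delta$ on $S$, since each row can then be composed with $\Gamma$.

Let $\mathcal N$ be a smallest $\beta$-net of $S$, where $\beta=\alpha^2\delta/8\ge\epsilon^2$. Lemma 1 and the bound $N(S,\beta)\le(3/\beta)^d$ give $\log|\mathcal N|=O(D_{\rm ad})$. Choose $M=O(D_{\rm ad})$ with
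$$M\ge C_0d,\qquad M>40\log_2|\mathcal N|,$$
and fix $Z_1,\dots,Z_M$ as in Lemma 2.

*First stage.* Take the $Mq$ measurements of Lemma 3, with $q=\lceil4\pi/\alpha^2\rceil$.

*Second stage.* Give weight $1$ to each pair $(p,p')\in\mathcal N^2$ with $\delta/2\le\|p-p'\|\le\alpha$. In round $i=1,\dots,M$, call a pair *active* if $Z_i$ is faithful for it. An active pair has $\angle(Z_ip,Z_ip')\in[\alpha\delta/2,1]$. Let $\mu(p,p')\in\mathcal S^1$ be the bisector of this angle.

Choose $u\in\mathcal S^1$ such that each of the conditions $\langle u,\mu\rangle\ge0$ and $\langle u,\mu\rangle\le0$ holds for at least half of the active weight. To see that $u$ exists, let $U$ be the set of directions for which $\langle u,\mu\rangle>0$ holds for more than half of the active weight. The sets $U$ and $-U$ are open and disjoint, so they do not cover the circle. Any $u$ outside both works.

Measure with the row $u^TZ_i$, and let $b$ be the observed bit. Halve the weight of every inactive pair, and of every active pair with $b\langle u,\mu\rangle\le0$. Whatever $b$ is, the total weight is multiplied by at most $3/4$.

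*Analysis.* We have $m=(q+1)M$, and we set $\tau_0=1/(40(q+1))$. Suppose that $x,s\in S$ are both $\tau_0$-compatible and that $\|x-s\|>\delta$. Each disagrees with at most $M/40$ observed bits.

If $\|x-s\|>\alpha/2$, Lemma 3 gives at least $M/2$ first-stage measurements separating $x$ and $s$, which is impossible. Hence $\|x-s\|\le\alpha/2$. The nearest net points $p,p'$ to $x,s$ therefore form one of the weighted pairs.

In all but $0.3M+M/20=0.35M$ rounds, $Z_i$ is faithful for each of $(p,p')$, $(x,p)$ and $(s,p')$, and both signals agree with $b$. In such a round, the angles $\angle(Z_ix,Z_ip)$ and $\angle(Z_is,Z_ip')$ are at most $\beta/\alpha=\alpha\delta/8$. Thus $Z_ix$ and $Z_is$ lie strictly on opposite sides of $\mu(p,p')$, each at an angle less than $1$ from it. They are linearly independent, and $\mu(p,p')$ is a combination of them with positive coefficients.

The numbers $b\langle u,Z_ix\rangle$ and $b\langle u,Z_is\rangle$ are nonnegative and not both zero. It follows that $b\langle u,\mu(p,p')\rangle>0$, so the weight of $(p,p')$ is not halved in this round. Comparing its final weight with the total gives
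$$2^{-0.35M}\le|\mathcal N|^2(3/4)^M\le|\mathcal N|^2\,2^{-0.4M}.$$
This contradicts the choice of $M$. ∎

### B. Implications for Noisy 1-bit CS

**Corollary 2.** *Let $x\in K$, and suppose that an adversary flips at most a fraction $\tau$ of its measurements. Let $\hat x\in K$ minimize the number of disagreements with the observed bits.*

1. *For any matrix satisfying (3), $\|\hat x-x\|\le\max\{\epsilon,C\tau\}$.*
2. *For the strategy of Theorem 3(a), $\|\hat x-x\|\le\epsilon$ whenever $\tau\le\tau_0$.*

*Proof.* Both $x$ and $\hat x$ disagree with at most $\tau m$ observed bits. In the first case, $d_{\rm H}(\Phi(x),\Phi(\hat x))\le2\tau$, and (3) applies. In the second case, both signals are $\tau_0$-compatible. ∎

## IV. Neural Network Generative Models

Our upper bounds use the model only through (1), which also holds when the domain is a subset of $B_2^k(r)$. They therefore apply in the setting of [3, Sec. IV].

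Specifically, let $\tilde G$ be a feedforward network of depth $h$ and width at most $w$, with $1$-Lipschitz activations and weights bounded by $W_{\max}$. On the inputs where $\|\tilde G(z)\|>R_{\min}$, its normalization is $L$-Lipschitz with $L=(wW_{\max})^h/R_{\min}$. If $Lr\ge1$, Corollary 2 shows that
$$O\Big(k\log\frac{r(wW_{\max})^h}{\epsilon R_{\min}}\Big)$$
adaptive measurements recover the direction of every such output to accuracy $\epsilon$, despite a fraction $\tau_0$ of sign flips. Our lower bounds concern the class of all Lipschitz models, and a particular architecture may need fewer measurements.

## V. Conclusion

We have determined the sample complexity of 1-bit CS with Lipschitz generative priors up to absolute constants. It is $\Theta(D/\epsilon)$ for model-independent matrices, $\Theta(D_*/\epsilon)$ for designed matrices, and $\Theta(D_{\rm ad})$ for adaptive measurements. Both bounds for designed matrices use $k\ge2$, and we leave the case $k=1$ open. It would also be of interest to find the rate for a fixed number of adaptive rounds.

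## Appendix A. Proofs of Lemmas 1–3 (Auxiliary Results)

### A. Standard Facts

We use the following elementary geometric facts.

**(G1)** For $u,v\ne0$, we have $\|\bar u-\bar v\|\le2\|u-v\|/\|u\|$. Suppose that a linear map $T$ is injective on a subspace, with condition number at most $\kappa$ there. Applying the inequality to $T$ and its inverse shows that $x\mapsto\overline{Tx}$ changes distances between unit vectors of the subspace by a factor in $[1/(2\kappa),2\kappa]$.

**(G2)** The map $u\mapsto\bar u$ is $1$-Lipschitz on $\{\|u\|\ge1\}$, where it is the projection onto the unit ball.

**(G3)** Let $P,Q$ be orthogonal projections with $PQ=0$. If $u,v$ are unit vectors with $\|Pu\|,\|Pv\|\ge1/\sqrt2$, then
$$\Big\|\frac{Qu}{\|Pu\|}-\frac{Qv}{\|Pv\|}\Big\|\le\frac{\|u-v\|}{\|Pu\|}+\frac{\|Qv\|\,\|u-v\|}{\|Pu\|\,\|Pv\|}\le3\|u-v\|.$$

**(G4)** By comparison of volumes, a ball of radius $R$ in $\mathbb R^k$ contains at least $(R/t)^k$ points at mutual distances at least $t$.

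We also use the following published results.

**(P1)** [22] For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie in $[\sqrt N-\sqrt p-t,\sqrt N+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$. A standard Gaussian vector $g\in\mathbb R^d$ satisfies $\mathbb P(\|g\|>\sqrt d+t)\le e^{-t^2/2}$.

**(P2)** (Dudley's inequality, the Chevet–Gordon inequality and Gaussian concentration; see [23].) If $W\subseteq B_2^n(\beta)$ and $\Gamma\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1/d)$ entries, then with probability at least $1-e^{-d/2}$,
$$\sup_{w\in W}\|\Gamma w\|\le2\beta+\frac C{\sqrt d}\int_0^{2\beta}\sqrt{\log N(W,t)}\,dt.$$

**(P3)** A class of sets with $p$ real parameters, defined by a fixed Boolean formula in $O(1)$ polynomial inequalities of degree $O(1)$, has VC dimension $O(p)$ [24]. For $M$ i.i.d. samples, the empirical and true probabilities of all sets in this class differ by at most $C\sqrt{p/M}+t$, with probability at least $1-e^{-2Mt^2}$. This follows from the VC law of large numbers and the bounded differences inequality [23].

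**(P4)** (Kirszbraun [25].) A Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^d$ extends to $\mathbb R^k$ with the same Lipschitz constant.

### B. Proof of Lemma 1

If $n\le k\ell$, take $\Gamma$ to be the identity. Otherwise, let $d=\lceil Ck\ell\rceil$ with $C$ large, and let $\Gamma$ have independent $\mathcal N(0,1/d)$ entries.

Put $\beta=\epsilon^2/100$, and take a $\beta$-net of $K$ of size $e^{O(k\ell)}$. By (P1) and a union bound, with probability $1-e^{-\Omega(d)}$, the restriction of $\Gamma$ to the span of any two net points has singular values in $[\frac12,2]$.

By (1), the set $W=(K-K)\cap B_2^n(\beta)$ satisfies $N(W,t)\le(12\Lambda/t)^{2k}$ for $t\le1$. The integral in (P2) is therefore $O(\beta\sqrt{k\ell})$, and $\sup_{w\in W}\|\Gamma w\|\le3\beta$ with probability at least $1-e^{-d/2}$.

Suppose that both events hold. If $x\in K$ has nearest net point $x_0$, then $\|\Gamma x\|\ge\frac12-3\beta>0$, and (G1) gives $\|\gamma(x)-\gamma(x_0)\|\le12\beta$. Applying (G1) with $\kappa=4$ to pairs of net points, we obtain
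$$\tfrac18\|x-s\|-25\beta\le\|\gamma(x)-\gamma(s)\|\le8\|x-s\|+40\beta\qquad(x,s\in K).$$
The left inequality gives the first claim. For $t\ge\epsilon^2$, the right inequality shows that $\gamma$ maps a $t/16$-net of $K$ to a $t$-net of $\gamma(K)$, which gives the second. ∎

### C. Proof of Lemma 2

Fix $x,s$. The restriction of a standard Gaussian $Z$ to their span is a standard Gaussian matrix of size $2\times1$ or $2\times2$. For an absolute constant $\kappa\ge1$, it is injective with condition number at most $\kappa$ with probability at least $0.95$. The angle between unit vectors is between $1$ and $\pi/2$ times their distance. By (G1), $Z$ is thus faithful with probability at least $0.95$ when $\alpha=1/(\pi\kappa)$.

The set of faithful matrices has the form
$$\big\{Z:\ Zx\ne0,\ Zs\ne0,\ \ t_1\|Zx\|\|Zs\|\le\langle Zx,Zs\rangle\le t_2\|Zx\|\|Zs\|\big\}.$$
After distinguishing signs and squaring, this is a class of the type in (P3), with the $2d+2$ parameters $(x,s,t_1,t_2)$. For $C_0$ large, all empirical frequencies are within $0.05$ of their means with probability $1-e^{-\Omega(M)}$. ∎

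### D. Proof of Lemma 3

The $q$ lines in $\mathbb R^2$ with normals $(\cos\frac{\pi l}q,\sin\frac{\pi l}q)$ form $2q$ rays with angular spacing $\pi/q$. Suppose that $Z_i$ is faithful for $\bar x,\bar s$, and let $\theta=\angle(Z_ix,Z_is)$. A shortest open arc between the two directions meets at least $q\theta/\pi-1$ rays. These rays belong to distinct lines, each of which strictly separates $Z_ix$ from $Z_is$. Since $\theta\ge\alpha\|\bar x-\bar s\|$, summing over the faithful indices proves the lemma. ∎

## Appendix B. Proof of Theorem 1 (Upper Bound)

Take $\Gamma$ as in Lemma 1, and let $S=\gamma(K)\subseteq\mathcal S^{d-1}$ and $\delta=\epsilon/16$. It suffices to find an $m\times d$ matrix $B$ such that
$$\Delta_B(x,s)\ge cm\|x-s\|\quad\text{for all }x,s\in S\text{ with }\|x-s\|>\delta,\tag{4}$$
because $A=B\Gamma$ then satisfies (3).

### A. Model-Independent Matrices

Apply Lemma 3 with $M=\lceil C_0d\rceil$ and $q=\lceil2\pi/(\alpha\delta)\rceil$. Then $m=Mq=O(D/\epsilon)$, and (4) holds with $c=\alpha/(4\pi)$. This proves part (b).

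### B. Decomposition of the Signal

For part (a), let $J$ be the largest integer with $96\Lambda2^J\le d^{1/k}$. If $J\le0$, then $D_*\ge D/192$, and part (b) suffices. Assume therefore that $J\ge1$. The choice of $J$ and (2) give
$$F:=d\,2^{-J}\le\min\{d,192\Lambda d^{1-1/k}\}=O(D_*),\qquad2^{-J}\ge\epsilon.\tag{5}$$

For each $i=1,\dots,J$, fix a smallest $2^{-i}$-net of $S$. Let $V_j$ be the span of the first $j$ nets, and let $V_{J+1}=\mathbb R^d$. For $j\le J$, Lemma 1 and $k\ge2$ yield
$$\dim V_j\le\sum_{i=1}^j(48\Lambda2^i)^k\le(96\Lambda2^j)^k\le d\,2^{k(j-J)}\le d\,4^{j-J}.\tag{6}$$
The bound $\dim V_j\le d\,4^{j-J}$ also holds for $j=J+1$.

Let $P_1$ be the orthogonal projection onto $V_1$. For $2\le j\le J+1$, let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$. Every $x\in S$ satisfies
$$\|P_1x\|\ge\frac{\sqrt3}2,\qquad\|P_jx\|\le2^{1-j}\quad(j\ge2).\tag{7}$$
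Define maps $T_j:\mathbb R^d\to V_j$ by
$$T_1=P_1,\qquad T_j=P_1+2^{j-2}P_j\quad(j\ge2).$$
For $x,s\in S$, put $e_j=\|\overline{T_jx}-\overline{T_js}\|$. We claim that
$$\|x-s\|\le12\sum_{j=1}^{J+1}2^{-j}e_j.\tag{8}$$

To see this, let $y_j(x)=P_jx/\|P_1x\|$. The vector $\sum_jy_j(x)=x/\|P_1x\|$ has norm at least $1$, so (G2) gives
$$\|x-s\|\le\sum_j\|y_j(x)-y_j(s)\|.$$
The first summand equals $e_1$. For $j\ge2$, (7) shows that $u=\overline{T_jx}$ satisfies $\|P_1u\|\ge1/\sqrt2$, and we have $P_ju/\|P_1u\|=2^{j-2}y_j(x)$. The same holds for $s$. By (G3), the $j$-th summand is at most $3\cdot2^{2-j}e_j$, which proves (8).

### C. Allocation of the Measurements

For $1\le j\le J+1$, set
$$w_j=\max\{2^{j-J},2^{-j}\}^{1/2},\qquad M_j=\big\lceil C_0F2^jw_j^2\big\rceil,\qquad q_j=\Big\lceil\frac{192\pi\,2^{-j}}{\alpha w_j\delta}\Big\rceil.$$
We have $w_j\le\sqrt2$, and summing two geometric series gives $\sum_jw_j\le8$. Moreover, $F2^jw_j^2=\max\{d\,4^{j-J},F\}$. Hence $M_j\ge F$, and $M_j\ge C_0\dim V_j$ by (6).

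Apply Lemmas 2 and 3 in $V_j$ with parameters $(M_j,q_j)$, and compose the resulting matrix with $T_j$. Let $B$ be the stack of these $J+1$ matrices. Since $M_j\le2C_0F2^jw_j^2$, the number of rows is
$$m=\sum_jM_jq_j\le\frac{CF}\delta\sum_jw_j+CF\sum_j2^j=O(F/\delta),$$
where the last step uses $2^J\le1/\epsilon$. By (5), $m=O(D_*/\epsilon)$.

Finally, let $x,s\in S$ satisfy $\|x-s\|>\delta$. By Lemma 3 and (8),
$$\begin{aligned}\Delta_B(x,s)&\ge\frac F2\sum_j\Big(\frac{\alpha q_je_j}\pi-1\Big)_+\ \ge\ \frac F4\sum_jw_j\Big(\frac{\alpha q_je_j}\pi-1\Big)\\&\ge\frac F4\Big(\frac{192}\delta\sum_j2^{-j}e_j-8\Big)\ \ge\ \frac F4\Big(\frac{16\|x-s\|}\delta-8\Big)\ \ge\ \frac{2F}\delta\|x-s\|.\end{aligned}$$
Together with $m=O(F/\delta)$, this proves (4). ∎

## Appendix C. Proof of Theorem 2 (Lower Bound)

By rescaling the latent space, we may assume that $r=1$ and $L=\Lambda$. For $d\le n-1$, define $\psi:\mathbb R^d\to\mathcal S^{n-1}$ by
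$$\psi(y)=\frac{(y,1,0,\dots,0)}{\sqrt{1+\|y\|^2}}.$$
By (G2), $\psi$ is $1$-Lipschitz. By (G3),
$$\|y-y'\|\le3\|\psi(y)-\psi(y')\|\qquad(y,y'\in B_2^d(1)).\tag{9}$$
We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$.

### A. The Information in One Measurement

**Lemma 4.** *Let $1\le d\le n-1$, and let $\eta,\sigma>0$ satisfy $\eta\sigma\ge24\epsilon$. Let $X$ be a random vector in $\mathbb R^d$ with*
$$\mathbb E\,\varphi_\sigma(\langle u,X\rangle-t)\le2\qquad\text{for all }u\in\mathcal S^{d-1},\ t\in\mathbb R.\tag{10}$$
*Let $\xi$ be uniform on $\{-1,1\}^d$ and independent of $X$. Suppose that*
$$Y_\xi=\frac\eta{\sqrt d}\Big(X+\frac\sigma2\xi\Big)$$
*always lies in $B_2^d(1)$, and put $x=\psi(Y_\xi)$. Let $A$ be an $m\times n$ matrix independent of $(X,\xi)$. If an estimate based on $(A,X,\Phi(x))$ has error at most $\epsilon$ with probability at least $\frac23$, then $m\ge d/(600\sigma)$.*

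*Proof.* Write $b=\Phi(x)$, and let $h_2$ be the binary entropy function in nats. Given the estimate $\hat x$, choose $\hat\xi$ to minimize $\|\psi(Y_{\hat\xi})-\hat x\|$. When $\|\hat x-x\|\le\epsilon$, (9) gives
$$\eta\sigma\sqrt{d_{\rm H}(\xi,\hat\xi)}=\|Y_\xi-Y_{\hat\xi}\|\le6\epsilon,$$
where $d_{\rm H}(\xi,\hat\xi)$ is the fraction of differing coordinates. Hence $\mathbb E\,d_{\rm H}(\xi,\hat\xi)\le\frac13+\frac1{16}<0.4$. Fano's inequality for each coordinate, together with the concavity of $h_2$, yields
$$I(\xi;b\mid A,X)\ge d\big(\log2-h_2(0.4)\big)\ge d/50.\tag{11}$$

Now condition on $A$ and consider its $i$-th row. If the first $d$ entries vanish, then $b_i$ is constant. Otherwise, for a unit vector $u$ and a number $t$ determined by the row,
$$b_i=\operatorname{sign}\Big(\zeta+\frac\sigma2\langle u,\xi\rangle\Big),\qquad\zeta=\langle u,X\rangle-t.$$
Given $X$, Hoeffding's inequality bounds the probability that $b_i\ne\operatorname{sign}(\zeta)$ by $e^{-2\zeta^2/\sigma^2}$. Since $h_2(p)\le2\sqrt p$ on $[0,1]$, the entropy of $b_i$ given these values of $A$ and $X$ is at most
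$$2e^{-\zeta^2/\sigma^2}\le6\sigma\varphi_\sigma(\zeta).$$
Averaging and using (10) gives $H(b_i\mid A,X)\le12\sigma$. Thus $I(\xi;b\mid A,X)\le12\sigma m$, and (11) completes the proof. ∎

### B. A Set of Centers That No Hyperplane Favors

Fix $d\ge1$ and a positive integer $C_1$. Consider a rooted tree in which the root has $2^{10}C_1d$ children and every other vertex has $2^{10}$ children. For $j\ge1$, its $j$-th level $\mathcal T_j$ has $N_j=2^{10j}C_1d$ vertices. Let $\mathcal T_0$ consist of the root, let $v^-$ denote the parent of $v$, and put $\sigma_j=2^{-9j}$.

**Lemma 5.** *For suitable absolute constants $C_1,C_2$, there are points $X_v\in\mathbb R^d$, with $X_{\rm root}=0$, such that for every $j\ge1$,*
$$\|X_v-X_{v^-}\|\le C_2\sqrt d\,2^{-8j}\qquad(v\in\mathcal T_j),\tag{12}$$
$$f_j(u,t):=\frac1{|\mathcal T_j|}\sum_{v\in\mathcal T_j}\varphi_{\sigma_j}(\langle u,X_v\rangle-t)\le2\qquad(u\in\mathcal S^{d-1},\ t\in\mathbb R).\tag{13}$$

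*Proof.* For $v\in\mathcal T_j$, we set
$$X_v=X_{v^-}+(\sigma_{j-1}^2-\sigma_j^2)^{1/2}g_v.$$
We choose the vectors $g_v$ one level at a time so that:

(i) $\|g_v\|\le\sqrt d+\sqrt{2\log(4N_j)}$ for all $v\in\mathcal T_j$;

(ii) the matrix with rows $g_v^T$, $v\in\mathcal T_j$, has spectral norm at most $3\sqrt{N_j}$;

(iii) $\sup f_j\le2-\frac1{j+1}$.

Property (iii) implies (13). Once $C_1$ is fixed, (i) gives $\|X_v-X_{v^-}\|=O(2^{-9j}\sqrt{dj})$, which implies (12).

At level $0$, (iii) holds because $f_0(u,t)=\varphi_1(t)\le1$. Suppose that the levels before $j$ have been fixed, and draw the vectors $g_v$ at level $j$ as independent standard Gaussians. By (P1), each of (i) and (ii) fails with probability at most $1/4$.

*A fixed hyperplane.* The convolution identity for Gaussian densities gives $\mathbb Ef_j(u,t)=f_{j-1}(u,t)\le2$. The variable $f_j(u,t)$ is a sum of independent terms in $[0,R]$, where
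$$R=\frac1{N_j\sigma_j}=\frac1{C_1d\,2^j}.$$
Its variance is therefore at most $2R$. With $\lambda=\frac1{2j(j+1)}$, Bernstein's inequality gives
$$\mathbb P\big(f_j(u,t)>f_{j-1}(u,t)+\lambda\big)\le e^{-\lambda^2/(5R)}\le\exp\Big(-\frac{C_1d\,2^j}{80j^4}\Big).\tag{14}$$

*A net of hyperplanes.* Take the product of a $\nu$-net of $\mathcal S^{d-1}$ and a $\nu$-net of $I_j=[-6\sqrt{N_j},6\sqrt{N_j}]$, where $\nu=\lambda\sigma_j^2/7$. These can be chosen so that the logarithm of the size of the product is at most $C_3dj+\log C_1$, with $C_3$ independent of $C_1$.

Since $\inf_{j\ge1}2^j/j^5>0$, one sufficiently large $C_1$ makes the union bound of (14) over this net at most $1/4$ for all $d$ and $j$. We may therefore fix a realization in which (i) and (ii) hold and $f_j\le2-\frac1j+\lambda$ on the net.

*All hyperplanes.* For $i\le j$, all vertices in $\mathcal T_i$ have the same number of descendants in $\mathcal T_j$. By (ii) and the Cauchy–Schwarz inequality, every $w\in\mathbb R^d$ satisfies
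$$\frac1{N_j}\sum_{v\in\mathcal T_j}|\langle w,X_v\rangle|\le\sum_{i=1}^j\frac{\sigma_{i-1}}{N_i}\sum_{v\in\mathcal T_i}|\langle w,g_v\rangle|\le6\|w\|.$$
Since $|\varphi_\sigma'|\le\sigma^{-2}$, it follows that
$$|f_j(u,t)-f_j(u',t')|\le\sigma_j^{-2}\big(6\|u-u'\|+|t-t'|\big).$$
Thus, for all $u\in\mathcal S^{d-1}$ and $t\in I_j$,
$$f_j(u,t)\le2-\frac1j+2\lambda=2-\frac1{j+1}.$$
Property (ii) also gives $\|X_v\|\le6\sqrt{N_j}$ for $v\in\mathcal T_j$. Hence $f_j(u,t)$ decreases as $t$ moves away from $I_j$, and (iii) holds. ∎

### C. Choice of Generative Model

Let
$$d=\min\{n-1,\lfloor k\ell/10\rfloor\},\qquad\eta=c_0\min\{1,\Lambda d^{-1/k}\}.$$
Here $c_0\le1/(C_2+1)$ is a small absolute constant, chosen before $\epsilon_0$. We have $D/20\le d\le D$, and hence $d\eta=\Omega(D_*)$. Let $J$ be the integer with
$$24\epsilon\le\eta\,2^{-9J}<24\cdot2^9\epsilon.\tag{15}$$
By (2), $J\ge1$ when $\epsilon_0$ is small. With the points of Lemma 5, define
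$$y_{v,\xi}=\frac\eta{\sqrt d}\Big(X_v+\frac{\sigma_J}2\xi\Big)\qquad(v\in\mathcal T_J,\ \xi\in\{-1,1\}^d).$$
By (12), $\|y_{v,\xi}\|\le\eta(C_2+1)\le1$.

**Lemma 6.** *There is a model whose range contains all the points $\psi(y_{v,\xi})$.*

*Proof.* Put $\rho_j=C_1^{-1/2}d^{-1/k}2^{-8j}$. We assign to each $v\in\mathcal T_j$, $1\le j\le J$, a ball $B_v\subseteq B_2^k(1)$ of radius $\rho_j$.

At level $1$, (G4) provides $N_1$ centers in $B_2^k(\frac12)$ at mutual distances at least $\frac12N_1^{-1/k}\ge4\rho_1$. At a later level $j$, we place the centers of the $2^{10}$ children of a vertex within distance $\rho_{j-1}/2$ of its center. By (G4), they can be chosen at mutual distances at least
$$\tfrac12\rho_{j-1}2^{-10/k}\ge2^{-6}\rho_{j-1}=4\rho_j.$$
Both estimates use $k\ge2$. Each ball at a level $j\ge2$ lies in its parent's ball, and sibling balls at level $j$ are at distance at least $\rho_j$.

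In each ball $B_v$ with $v\in\mathcal T_J$, choose $2^d$ points $z_{v,\xi}$ at mutual distances at least $\rho_J2^{-d/k}$. We check that $z_{v,\xi}\mapsto y_{v,\xi}$ is $\Lambda$-Lipschitz.

Suppose first that $v\ne v'$, and let $j$ be the first level at which their paths from the root differ. The latent points are at distance at least $\rho_j$. By (12), their images are at distance at most $(4C_2+1)\eta2^{-8j}$. The ratio of these distances is at most
$$C\eta d^{1/k}\le Cc_0\Lambda\le\Lambda$$
when $c_0$ is small enough.

Suppose next that $v=v'$ and $\xi\ne\xi'$. The images are at distance at most $\eta\sigma_J$, so the ratio is at most $C\eta2^{-J}d^{1/k}2^{d/k}$. By (15) and $\eta\le\Lambda$,
$$\eta2^{-J}=\eta^{8/9}(\eta2^{-9J})^{1/9}\le C\Lambda^{8/9}\epsilon^{1/9}=C\Lambda e^{-\ell/9}.$$
We also have $d^{1/k}\le2\sqrt\ell$ and $2^{d/k}\le e^{\ell/10}$. The ratio is thus at most $C\Lambda\sqrt\ell\,e^{-\ell/90}$, which is at most $\Lambda$ when $\epsilon_0$ is small enough.

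Extending the map by (P4) and composing it with $\psi$ gives the required model. ∎

### D. Proof of the $\Omega(D_*/\epsilon)$ Lower Bound

Take the model of Lemma 6, and let $x=\psi(y_{v,\xi})$ with $v\in\mathcal T_J$ and $\xi$ uniform and independent. By (13) and (15), Lemma 4 applies with $X=X_v$ and $\sigma=\sigma_J$. It gives
$$m\ge\frac d{600\sigma_J}=\Omega\Big(\frac{d\eta}\epsilon\Big)=\Omega\Big(\frac{D_*}\epsilon\Big).$$
This proves part (a).

### E. Proof of the $\Omega(D/\epsilon)$ Lower Bound

Keep the same $d$, and now take $\eta=1/3$ and $\sigma=72\epsilon\le1$. Let $X$ be a standard Gaussian vector conditioned on $\|X\|\le2\sqrt d$. The conditioning event has probability at least $3/4$, so the expectation in (10) is at most $\frac43(2\pi)^{-1/2}\le2$. We also have $\|Y_\xi\|\le1$.

For each value of $X$, the $2^d$ points $Y_\xi$ form a set of diameter $24\epsilon$. By (G4), $B_2^k(1)$ contains $2^d$ points at mutual distances at least $2^{-d/k}\ge e^{-\ell/10}$. Any bijection from these points to the $Y_\xi$ has Lipschitz constant at most
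$$24\epsilon e^{\ell/10}=24\Lambda e^{-9\ell/10}\le\Lambda.$$
By (P4), some model therefore has all the points $\psi(Y_\xi)$ in its range.

Draw $A$ independently of $(X,\xi)$. For each value of $X$, it $\epsilon$-resolves this model with probability at least $2/3$. A decoder that knows $X$ and outputs the first consistent point among the $\psi(Y_\xi)$ thus succeeds with probability at least $2/3$. Lemma 4 gives $m\ge d/(600\sigma)=\Omega(D/\epsilon)$, proving part (b). ∎

## Appendix D. Proof of Theorem 3(b) (Adaptive Lower Bound)

Signals at distance greater than $\epsilon$ must have different noiseless transcripts, and there are at most $2^m$ transcripts. It therefore suffices to find a model whose range contains $e^{\Omega(D_{\rm ad})}$ such signals. We again take $r=1$. By (9), $\psi$ maps points of the unit ball at distance at least $4\epsilon$ to points at distance greater than $\epsilon$.

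If $\Lambda\le1/\epsilon$, let $p=\min\{k,n-1\}$ and $G(z)=\psi(z_1,\dots,z_p)$. By (G4), $m\ge p\log_2\frac1{4\epsilon}$. This is $\Omega(D_{\rm ad})$ because $\ell\le2\log\frac1\epsilon$.

If $\Lambda>1/\epsilon$, let $N=\lceil\min\{(\Lambda/2)^k,(4\epsilon)^{-(n-1)}\}\rceil$. By (G4), there are $N$ points in $B_2^k(1)$ at mutual distances at least $2/\Lambda$, and $N$ points in $B_2^{n-1}(1)$ at mutual distances at least $4\epsilon$. A bijection from the first set to the second is $\Lambda$-Lipschitz. Extending it by (P4) and composing with $\psi$ gives a model for which $m\ge\log_2N$. This is $\Omega(D_{\rm ad})$ because $\ell\le2\log\Lambda$. ∎
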